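# BOUNDARY VALUES, ERROR TAILS AND THE MINIMAX EXPONENT FOR DECONVOLUTION ON AN INTERVAL WITH UNKNOWN ZERO-FREE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ with $k\ge2$ bounded derivatives on the known interval $[0,1]$ is to be estimated from one sample of $Y=X+\epsilon$. The distribution of $\epsilon$ is unknown. We assume that it has an exponential moment of order $\rho$, and that its Laplace transform is ordinary smooth of order $\beta$, and hence free of zeros, throughout the strip $|\mathrm{Re}\,s|\le\rho$. We determine the exponent of the local minimax rate at every such density and at every point of $[0,1]$. It is the smallest of three numbers: the classical exponent for a known error, an exponent governed by the ratio $f(0)/f(1)$ of the boundary values, and an exponent governed by the outermost zeros of the Laplace transform of $f$. It is zero if these zeros reach the edge of the strip or if a boundary value vanishes. One estimator, depending only on $k$, attains the exponent wherever it is positive. For errors that are supersmooth in the strip, we obtain the minimax rate when both boundary values are positive and the zeros lie in a narrower strip.

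*Key words and phrases:* Deconvolution, unknown error distribution, boundary effects, local minimax risk, zeros of Laplace transforms.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent copies of $Y=X+\epsilon$, where $X$ has density $f$ and the measurement error $\epsilon$ is independent of $X$ and has distribution $\mu$. The deconvolution problem is to recover $f$ from this sample, whose density is

$$f_Y(y)=\int f(y-x)\,\mu(dx). \tag{1.1}$$

For known $\mu$ the optimal rates go back to Carroll and Hall (1988) and Fan (1991). If $f$ has $k$ derivatives, the root mean squared error is of order $n^{-k/(2k+2\beta+1)}$ for ordinary smooth errors of order $\beta$, and $(\log n)^{-k/\beta}$ for supersmooth errors.

Zhang and Karunamuni (2000, 2009) took up the case in which the support of $f$ has an endpoint. One of their motivations was line transect sampling, where the abundance of a population is proportional to the boundary value $f(0)$ of the density of sighting distances (Buckland *et al.* (1993)). Their methods require $\mu$, and in their analysis of the Wooden Stakes data they had to postulate a double exponential error. This raises the question studied here. When the support is an interval, how much accuracy is lost by not knowing $\mu$, and how does the loss depend on the boundary?

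Most work on unknown errors uses a second sample or replicates; see Diggle and Hall (1993), Li and Vuong (1998) and Johannes (2009). For a single sample, Butucea and Matias (2005) allow an unknown scale, and Meister (2007) treats compactly supported densities when the characteristic function of $\epsilon$ is known near the origin. Gassiat *et al.* (2022) treat multivariate signals with dependent components and errors with independent components. The rates in these three papers are logarithmic. Delaigle and Hall (2016) use the phase of the characteristic function, for a symmetric error and a sufficiently irregular, asymmetric target.

We assume neither symmetry nor a parametric form. Instead we impose Fan's conditions on a strip of half-width $\rho$ rather than on a line (Assumption 2). Let $f$ have $k\ge2$ bounded derivatives on $[0,1]$ and vanish elsewhere. Put

$$a(f)=\Big|\log\frac{f(0)}{f(1)}\Big|,\qquad A(f)=\sup\Big\{|\mathrm{Re}\,z|:\int_0^1e^{-zx}f(x)dx=0\Big\},$$

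with $a(f)=A(f)=\infty$ if $f(0)f(1)=0$. It will be seen that $a(f)\le A(f)$. For ordinary smooth errors we prove that the local minimax rate at $f$ has exponent $\gamma(a(f),A(f))$, where

$$\gamma(a,A)=\min\Big\{\frac{k}{2k+2\beta+1},\ \ \frac{k}{k\rho/(\rho-a)+2\beta+1},\ \ 1-\frac A\rho\Big\}\quad\text{if }A<\rho, \tag{1.2}$$

and $\gamma(a,A)=0$ if $A\ge\rho$. The result concerns the exponent; we do not determine factors of order $n^{o(1)}$.

The first term in (1.2) is the known-error exponent. The main content of the result is that there are two further obstructions, and no others. The second term shows that the two boundary values limit the rate even at interior points. Once their ratio exceeds $e^{\rho/2}$, ignorance of the error costs a power of $n$. Once it exceeds $e^\rho$, locally uniform consistency is impossible. These losses persist when the transform of $\mu$ is known up to an arbitrarily small fixed relative error.

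Several ideas below are borrowed. Separating the factors of a convolution by their zeros, or by taking logarithms of transforms, is familiar in signal processing (Lane and Bates (1987), Oppenheim *et al.* (1968)). Zeros also underlie the identification argument of Gassiat *et al.* (2022). Logarithms of empirical transforms are used by van Es *et al.* (2007), and Laplace inversion for known errors by Belomestny and Goldenshluger (2021).

Section 2 constructs the estimator and Section 3 bounds its error. Section 4 gives the lower bounds and the main results, Theorems 2 and 3. Section 5 shows that the exponent (1.2) can be attained without knowing $\rho$, $\beta$ or the zeros. Section 6 contains examples.

## 2. The estimator

We write $s=\sigma+it$ and $M_\kappa(s)=\int e^{-sx}\kappa(dx)$ for a measure or function $\kappa$. Thus $M_Y=M_fM_\mu$ is the transform of $f_Y$. The unit mass at $x$ is $\delta_x$, and $C$ denotes positive constants that do not depend on $n$.

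ASSUMPTION 1. For an integer $k\ge2$ and some $B>2$, $f$ belongs to the class $\mathcal F_B$ of densities that vanish outside $[0,1]$, have a Lipschitz $(k-1)$-th derivative on $[0,1]$, and satisfy $\|f^{(j)}\|_\infty\le B$ there for $0\le j\le k$.

We give $\mathcal F_B$ the uniform metric, in which it is compact.

ASSUMPTION 2. For some $\rho>0$ and $d\ge1$, we have $\int e^{\rho|x|}\mu(dx)<\infty$, and one of the following holds for all $|\sigma|\le\rho$ and all $t$.

I. *Ordinary smooth errors*, $\mu\in\mathcal O(\rho,\beta,d)$ with $\beta\ge0$:
$$d^{-1}(1+|t|)^{-\beta}\le|M_\mu(s)|\le d(1+|t|)^{-\beta}.$$

II. *Supersmooth errors*, $\mu\in\mathcal S(\rho,\beta,d)$ with $\beta>0$:
$$d^{-1}\exp(-d|t|^\beta)\le|M_\mu(s)|\le d\exp(-|t|^\beta/d).$$

*Remark* 1. Double exponential and gamma errors satisfy I for every $\rho$ below their exponential rate, and normal errors satisfy II.

More generally, an infinitely divisible law with an exponential moment of order $\rho$ satisfies I, for some $d$, as soon as it does so for $\sigma=0$. Indeed, such a law has no normal component, and its Lévy measure $\Pi$ obeys $\int(1-\cos tx)\Pi(dx)\le C\log(2+|t|)$. Averaging over $0\le t\le2/u$ gives $\Pi(|x|>u)\le C\log(2+1/u)$, so $\int_{|x|\le1}|x|\Pi(dx)<\infty$. By the Lévy–Khintchine formula in the strip (Sato (1999), Theorem 25.17), $\log M_\mu(s)-\log M_\mu(it)$ equals a multiple of $\sigma$ plus $\int e^{-itx}(e^{-\sigma x}-1)\Pi(dx)$. This is bounded.

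Replacing $Y$ by $1-Y$ replaces $\epsilon$ by $-\epsilon$ and $f$ by $\check f(x)=f(1-x)$. We call this *reflection*. Since $M_{\check f}(-s)=e^sM_f(s)$, it preserves $a$, $A$ and both assumptions.

If $f(0)>0$, integration by parts gives

$$sM_f(s)=f(0)\{1-M_\nu(s)\},\qquad \nu=\frac{f(1)\delta_1-f'(x)1_{(0,1)}(x)\,dx}{f(0)}. \tag{2.1}$$

For every $f\in\mathcal F_B$, two integrations by parts give

$$|sM_f(s)-f(0)+f(1)e^{-s}|\le3B\max(1,e^{-\sigma})/|s|. \tag{2.2}$$

The first lemma collects consequences of (2.2). Part (i) is classical; compare Titchmarsh (1926).

LEMMA 1. *Let $f_0\in\mathcal F_B$ and $f_0(0)f_0(1)>0$.*

(i) *$M_{f_0}$ has zeros $z_j=\log\{f_0(1)/f_0(0)\}+2\pi ij+o(1)$ as $j\to\infty$, and $a(f_0)\le A(f_0)<\infty$.*

(ii) *Let $r>a(f_0)$, and let $\Omega$ be an open set containing $\{|\sigma|<r\}$ and all zeros of $M_{f_0}$. Then, uniformly for $f\in\mathcal F_B$ near $f_0$,*
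$$|sM_f(s)|\ge C^{-1}\max(1,e^{-\sigma}),\qquad s\notin\Omega. \tag{2.3}$$

(iii) *The functionals $a$ and $A$ are continuous at $f_0$.*

PROOF. By (2.2), $(s+2\pi ij)M_{f_0}(s+2\pi ij)\to f_0(0)-f_0(1)e^{-s}$ locally uniformly. Hurwitz's theorem gives the $z_j$, and hence $a\le A$.

For $|\sigma|\ge r>a(f)$ we have
$$|f(0)-f(1)e^{-s}|\ge\min\{f(0),f(1)\}(1-e^{a(f)-r})\max(1,e^{-\sigma}).$$
So (2.2) yields the inequality in (2.3) for $|\sigma|\ge r$ and $|s|$ large, uniformly near $f_0$. In particular $A(f_0)<\infty$. The remaining $s\notin\Omega$ lie in a compact set on which $sM_{f_0}(s)\ne0$, and (ii) follows by continuity.

Finally, $A$ is upper semicontinuous by (ii), with $\Omega$ a strip, and lower semicontinuous by Hurwitz's theorem. Continuity of $a$ is clear. ∎

LEMMA 2. *Let $f,f^*$ satisfy Assumption 1, and let $\mu,\mu^*$ satisfy Assumption 2 with the same $\rho>A(f)$. If $f*\mu=f^**\mu^*$, then $f=f^*$ and $\mu=\mu^*$.*

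PROOF. The quotient $M_{f^*}/M_f$ equals $M_\mu/M_{\mu^*}$ in the strip $|\sigma|\le\rho$, so it is entire. It is bounded for $|\sigma|\ge\rho$ by (2.2) and (2.3). In the strip it is $O(\exp(C|t|^C))$, and therefore bounded by the Phragmén–Lindelöf principle. By Liouville's theorem it equals its value at zero, which is 1. ∎

We shall estimate a convolution logarithm of $f$. Let $v=f'/f(0)$, and define $Q_f$ on $[0,1]$ by

$$Q_f(0)=\log f(0),\qquad Q_f'=\sum_{m\ge1}\frac{(-1)^{m-1}}{m}v^{*m}. \tag{2.4}$$

Here $(v*w)(x)=\int_0^xv(x-u)w(u)du$. The series converges because $\|v^{*m}\|_\infty\le\|v\|_\infty^m/(m-1)!$. The power series identity $\exp\log(1+z)=1+z$ gives $f=\mathcal TQ_f$, where

$$\mathcal TQ(x)=e^{Q(0)}\Big\{1+\sum_{m\ge1}\frac1{m!}\int_0^x(Q')^{*m}(u)\,du\Big\}. \tag{2.5}$$

Choose $0<r<R<\rho$ and $t_0>0$, and put
$$\Omega=\{|\sigma|<r\}\cup\{|\sigma|<R,\ |t|<t_0\}.$$
The boundary $\Gamma$ of $\Omega$ has a right half $\Gamma_+$, traversed upwards, and a left half $\Gamma_-$, traversed downwards. We say that $\Gamma$ *fits* $f$ if $a(f)<r$ and all zeros of $M_f$ lie in $\Omega$. By Lemma 1 this is an open condition on $f$, and it holds for large $t_0$ whenever $a(f)<r$ and $A(f)<R$. When $\Gamma$ fits $f$, define

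$$G(s)=\log\{sM_Y(s)\}\ \text{ on }\Gamma_+,\qquad G(s)=\log\{-se^sM_Y(s)\}\ \text{ on }\Gamma_-, \tag{2.6}$$

using the continuous branches that are real at $\pm R$. The next lemma removes the error distribution.

LEMMA 3. *Let $f$ range over a compact subset of $\mathcal F_B$ fitted by $\Gamma$, and let $\mu$ satisfy Assumption 2 with fixed $\rho,d$ and bounded $\beta$. Then $Q_f$, $Q_{\check f}$ and their first $k$ derivatives are uniformly bounded, and $|G(s)|\le C(1+|t|)^C$ on $\Gamma$. Moreover, if $H\in C_c^\infty(-1,1)$ and $\Psi(s)=\int e^{su}H(u)du$, then*

$$\frac1{2\pi i}\int_\Gamma\Psi(s)G(s)\frac{ds}s=\int_0^1H(u)Q_f(u)\,du+\int_0^1H(-u)Q_{\check f}(u)\,du. \tag{2.7}$$

PROOF. By compactness, $f(0)$ and $f(1)$ are bounded below and (2.3) holds uniformly. We have
$$(v*w)^{(j)}=v^{(j)}*w+\sum_{i<j}v^{(i)}(0)w^{(j-1-i)},\qquad 1\le j\le k-1.$$
Repeated use of this identity bounds the first $k-1$ derivatives of $v^{*m}$ by $C^m/(m-k)!$ for $m\ge k$, and by $C$ for $m<k$. This proves the claim about $Q_f$, and by reflection the claim about $Q_{\check f}$.

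Let $\ell=\log M_\mu$ in $|\sigma|<\rho$, with $\ell(0)=0$. Assumption 2 bounds $|\mathrm{Re}\,\ell|$ by a polynomial in $|t|$. The interior gradient estimate for harmonic functions gives such a bound for $|\ell'|$, and so for $|\ell|$, on $|\sigma|\le R$. The function $\ell(s)/s$ is analytic, and $\Psi$ decreases faster than any power of $|t|$ in vertical strips. Cauchy's theorem therefore gives

$$\int_\Gamma\Psi(s)\ell(s)\,ds/s=0. \tag{2.8}$$

Take $\sigma_0>R$ so large that $\int e^{-\sigma_0x}|\nu|(dx)\le1/2$. For $\sigma\ge\sigma_0$ the function $\Lambda_f(s)=\log\{sM_f(s)\}$ is bounded, by (2.1), and $\Lambda_f(s)/s$ is the absolutely convergent Laplace transform of
$$\log f(0)-\sum_{m\ge1}\nu^{*m}([0,u])/m,\qquad u\ge0.$$
This function equals $Q_f(u)$ for $u<1$. By (2.3), $\Lambda_f$ continues analytically up to $\Gamma_+$. Its derivative $-f(0)M_\nu'(s)/\{sM_f(s)\}$ is bounded on and to the right of $\Gamma_+$, so horizontal integration shows that $\Lambda_f$ is bounded there. Moving $\Gamma_+$ to the line $\sigma=\sigma_0$ and applying Fourier inversion, we obtain

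$$\frac1{2\pi i}\int_{\Gamma_+}\Psi(s)\Lambda_f(s)\frac{ds}s=\int_0^1H(u)Q_f(u)\,du. \tag{2.9}$$

Now $G(s)=\ell(s)+\Lambda_f(s)$ on $\Gamma_+$ and $G(s)=\ell(s)+\Lambda_{\check f}(-s)$ on $\Gamma_-$. This gives the bound on $G$. Formula (2.7) follows from (2.8), from (2.9), and from (2.9) for $\check f$ after the substitution $s\mapsto-s$. ∎

To extract $Q_f(x)$ from (2.7) we need a boundary kernel that ignores the negative half-line. Like Zhang and Karunamuni (2000), we use a linear combination with coefficients given by partial moments.

Let $\mathcal K$ be the space of real Schwartz functions whose Fourier transforms vanish outside $[-1/2,1/2]$. Choose $K\in\mathcal K$ with Fourier transform equal to 1 near zero. Choose also $K_0,\dots,K_{k-1}\in\mathcal K$ with
$$\int_0^\infty u^iK_j(u)du=-\int_{-\infty}^0u^iK_j(u)du=1_{\{i=j\}},\qquad0\le i,j<k.$$

This is possible because the $2k$ half-line moments are linearly independent on $\mathcal K$. To see this, suppose that $P$ is a polynomial of degree less than $k$ on each half-line and annihilates $\mathcal K$. Then its Fourier transform vanishes near zero. The Fourier transform of the distribution $P^{(k)}$ is a polynomial, so it vanishes identically. Hence $P$ is a single polynomial, its transform is supported at zero, and $P=0$.

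For $c\ge0$ put
$$K^c(u)=K(u-c)+\sum_{j<k}b_j(c)K_j(u),\qquad b_j(c)=\int_{-\infty}^0u^jK(u-c)du.$$
For every polynomial $P$ of degree less than $k$, and all $j$ and $N$,

$$\int_0^\infty PK^c=P(c),\qquad\int_{-\infty}^0PK^c=0,\qquad|\partial_c^jK^c(u)|\le C_{j,N}(1+|u-c|)^{-N}. \tag{2.10}$$

The bound holds because the coefficients $b_j(c)$ and their derivatives decrease faster than any power of $c$. Fix $\chi\in C_c^\infty(-1,1)$ equal to 1 on $[-3/4,3/4]$. For a bandwidth $h$ and $0\le x\le1/2$, let
$$H_x(u)=\chi(u)h^{-1}K^{x/h}(u/h),\qquad\Psi_x(s)=\int e^{su}H_x(u)du.$$

It remains to estimate $M_Y$. When $|\sigma|>\rho/2$, the variable $e^{-sY}$ may have infinite variance. We therefore truncate the data, at a level that changes along the contour. Let $\omega$ be smooth, with values in $[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For a target exponent $g>0$ put

$$\alpha=n^{-g},\qquad L_s=\frac{\log(1/\alpha)}{\rho-|\sigma|},\qquad\hat M(s)=\frac1n\sum_{j=1}^n\omega(|Y_j|-L_s)e^{-sY_j}. \tag{2.11}$$

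Let $\Gamma_h=\{s\in\Gamma:|t|\le1/h\}$. Define $\hat G$ on $\Gamma_h$ by (2.6), with $\hat M$ in place of $M_Y$. The estimator with tuning vector $\theta=(\rho,r,R,t_0,g)$ is

$$\hat f_\theta(x)=\mathcal T\hat Q(x),\qquad\hat Q(x)=\frac1{2\pi i}\int_{\Gamma_h}\Psi_x(s)\hat G(s)\frac{ds}s,\qquad0\le x\le\tfrac12. \tag{2.12}$$

It is real by conjugate symmetry. If $\hat M$ has a zero on $\Gamma_h$, we set it equal to zero. For $x>1/2$ we apply the same procedure to the reflected data at the point $1-x$.

## 3. Asymptotic results

We first treat the approximation error and the map $\mathcal T$. In the next two lemmas, norms are taken over $[0,1/2]$. Let $Q_h$ be defined as $\hat Q$ is, with $G$ in place of $\hat G$.

LEMMA 4. *Under the conditions of Lemma 3, $h^j|\partial_x^j\Psi_x(s)|\le C$ on $\Gamma$ for $j=0,1,2$, and for small $h$,*
$$\|Q_h-Q_f\|_\infty+h\|Q_h'-Q_f'\|_\infty\le Ch^k.$$

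PROOF. The first bound follows from (2.10). As a function of $t$, $h^j\partial_x^j\Psi_x(s)$ is the convolution of the Fourier transform of $\chi(u)e^{\sigma u}$ with a bounded function supported in $[-1/(2h),1/(2h)]$. It is therefore at most $C_N|t|^{-N}$ for $|t|\ge1/h$ and every $N$. In view of the bound on $G$, replacing $\Gamma_h$ by $\Gamma$ changes $Q_h$ and $hQ_h'$ by $O(h^k)$.

With $c=x/h$, formula (2.7) identifies the integral over $\Gamma$ as
$$\int_0^\infty K^c(u)(\chi Q_f)(hu)\,du+\int_{-\infty}^0K^c(u)\chi(hu)Q_{\check f}(-hu)\,du.$$
Expand the function multiplying $K^c$ to degree $k-1$, about $u=c$ in the first integral and about $u=0$ in the second. Both remainders are at most $Ch^k|u-c|^k$. By (2.10), the sum is $Q_f(x)+O(h^k)$.

Applying $h\partial_x$ replaces $K^c$ by $\partial_cK^c$. The two identities in (2.10) then have right-hand sides $P'(c)$ and 0. The same expansions give $hQ_f'(x)+O(h^k)$. ∎

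LEMMA 5. *If $Q_1,Q_2$ and their first derivatives are bounded by $C_0$, then $\|\mathcal TQ_1-\mathcal TQ_2\|_\infty\le C\|Q_1-Q_2\|_\infty$, where $C$ depends only on $C_0$.*

PROOF. With $q_i=Q_i'$,
$$1*(q_1^{*m}-q_2^{*m})=\{1*(q_1-q_2)\}*\sum_{j=0}^{m-1}q_1^{*j}*q_2^{*(m-1-j)}.$$
This is bounded by $2mC_0^{m-1}\|Q_1-Q_2\|_\infty$. Divide by $m!$, sum over $m$, and use (2.5). ∎

Call $\theta$ *admissible* for $(f,\beta)$ if $\Gamma$ fits $f$ and $g<\gamma(r,R)$, where $\gamma$ is computed with this $\beta$ and with the $\rho$ of $\theta$. This is an open condition on $\mathcal F_B\times[0,\infty)$.

THEOREM 1. (i) *Let $\theta$ be admissible on a compact set of pairs $(f,\beta)\in\mathcal F_B\times[0,\infty)$, and take $h=n^{-g/k}$. For all large $n$, uniformly over these pairs and over $\mu\in\mathcal O(\rho,\beta,d)$,*
$$P\{\|\hat f_\theta-f\|_\infty>n^{-g}\log^2n\}\le n^{-5}.$$

(ii) *Let $\Gamma$ fit every $f$ in a compact subset of $\mathcal F_B$. Let $g<\min(1/2,1-R/\rho)$, and take $h=\{g\log n/(2d)\}^{-1/\beta}$. For all large $n$, uniformly over these $f$ and over $\mu\in\mathcal S(\rho,\beta,d)$,*
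$$P\{\|\hat f_\theta-f\|_\infty>C(\log n)^{-k/\beta}\}\le n^{-5}.$$

PROOF. By reflection it suffices to treat $x\le1/2$, with exceptional probability $o(n^{-5})$. In both cases
$$Ee^{\rho|Y|}\le C,\qquad f_Y(y)\le B\mu([y-1,y])\le Ce^{-\rho|y|}.$$
We begin with (i). Here $\alpha=h^k$, and (2.3) gives

$$|sM_Y(s)|\ge C^{-1}(1+|t|)^{-\beta},\qquad s\in\Gamma. \tag{3.1}$$

*The effect of truncation.* The difference $M_Y(s)-E\hat M(s)$ is the sum of contributions from the two tails. That of the right tail is
$$e^{-(\rho+\sigma)L_s}\int u_\sigma(y-L_s)\,e^{-ity}e^{\rho y}f_Y(y)\,dy,\qquad u_\sigma(y)=\{1-\omega(y)\}e^{-(\rho+\sigma)y}.$$
The functions $u_\sigma$, $|\sigma|\le R$, form a bounded set in the Schwartz class. By (2.2) and Assumption 2, $|M_Y(-\rho+it)|\le C(1+|t|)^{-\beta-1}$. Convolution with a rapidly decreasing function preserves this bound. Since $e^{-(\rho+\sigma)L_s}\le\alpha$, the contribution is at most $C\alpha(1+|t|)^{-\beta-1}$. The left tail is handled in the same way, using the line $\sigma=\rho$. By (3.1),

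$$|E\hat M(s)/M_Y(s)-1|\le C\alpha,\qquad s\in\Gamma. \tag{3.2}$$

*Sampling error.* Put $p=p(\sigma)=\max\{2,\rho/(\rho-|\sigma|)\}$ and $w_\sigma(y)=\omega(|y|-L_s)e^{-\sigma y}$. The choice of $L_s$ gives

$$w_\sigma(y)\le C\alpha^{1-p},\qquad w_\sigma(y)^2e^{-\rho|y|}\le C\alpha^{2-p}. \tag{3.3}$$

Suppose that a complex function $\psi$ satisfies $|\psi|\le CV\alpha^{1-p}$ and $E|\psi(Y)|^2\le CV\alpha^{2-p}$. Bernstein's inequality then gives

$$P\Big\{\Big|n^{-1}\sum_j\psi(Y_j)-E\psi(Y)\Big|>\alpha\Big\}\le4\exp\{-n\alpha^p/(CV)\}. \tag{3.4}$$

Call the parts of $\Gamma_h$ with $|t|>t_0$ the rays; on them $\sigma=\pm r$. We apply (3.4) to three families:

(a) $\psi=w_\sigma e^{-ity}$ for $s\in\Gamma_h$, with $V=1$;

(b) $\psi=h^{-\beta-1/2}w_\sigma e^{-ity}$ for $s$ on the rays, with $V=h^{-2\beta-1}$;

(c) $\psi=w_\sigma\xi$ for $\sigma=\pm r$, with $V=h^{-2\beta-1}$, where
$$\xi(y)=\int_{t_0<|t|\le1/h}e^{-ity}\,\frac{h^j\partial_x^j\Psi_x(s)}{sM_Y(s)}\,dt,\qquad j=0,1,\quad0\le x\le\tfrac12.$$

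For (a) and (b), the required bounds follow from (3.3) and $Ee^{\rho|Y|}\le C$. For (c), Lemma 4, (3.1) and Plancherel's theorem give $\|\xi\|_\infty\le Ch^{-\beta-1}$ and $\|\xi\|_2^2\le Ch^{-2\beta-1}$. We combine these with (3.3) and the pointwise bound on $f_Y$.

The condition $g<\gamma(r,R)$ implies that, for some $\eta>0$,

$$n\alpha^{p(R)}\ge n^\eta,\qquad n\alpha^{p(r)}h^{2\beta+1}\ge n^\eta. \tag{3.5}$$

Each probability in (3.4) is thus at most $4\exp(-n^\eta/C)$. The functions $\psi$ are Lipschitz in the parameter $s$ or $x$, uniformly in $y$, with constants at most $n^C$. Take a union bound over grids of polynomial size. Outside an event of probability $o(n^{-5})$, all the centred averages in (a)–(c) are then at most $2\alpha$.

*Taking logarithms.* Work outside this event, and let $\Delta=\hat M/M_Y-1$. By (3.1), (3.2) and (a), $|\Delta|\le C\alpha$ off the rays. By (b), $|\Delta|\le C\alpha h^{-1/2}=o(1)$ on the rays. Hence $\hat M$ has no zeros on $\Gamma_h$, and the choice of branches gives $\hat G-G=\Delta+O(|\Delta|^2)$.

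Insert this in (2.12), noting that $\int_{\Gamma_h}|ds|/|s|\le C\log n$. On the rays, the centred part of the linear term is controlled by (c), and its mean by (3.2). The quadratic term contributes at most $C\alpha^2h^{-1}\log n$. Therefore
$$\|\hat Q-Q_h\|_\infty+h\|\hat Q'-Q_h'\|_\infty\le C\alpha\log n.$$
Since $\alpha h^{-1}\log n\to0$, Lemmas 3–5 give $|\hat f_\theta(x)-f(x)|\le C\alpha\log n$ for all $x\le1/2$. This proves (i).

For (ii), we have
$$|E\hat M(s)-M_Y(s)|\le E\big[e^{|\sigma Y|}1_{\{|Y|>L_s\}}\big]\le C\alpha.$$
The first inequality in (3.5) still holds. So (a) gives $|\hat M-M_Y|\le C\alpha$ on $\Gamma_h$, outside an event of probability $o(n^{-5})$. By the choice of $h$, $|M_Y|\ge C^{-1}h\alpha^{1/2}$ on $\Gamma_h$. Thus $|\Delta|\le C\alpha^{1/2}/h$, and $\hat Q-Q_h$ and its derivative are $o(h^k)$. Lemmas 3–5 complete the proof. ∎

## 4. The optimal rates

Fix $x_0\in[0,1]$, $f_0\in\mathcal F_B$, and a law $\mu_0$ satisfying Assumption 2. For $0<\delta\le1/2$, let $\mathcal U_\delta=\{f\in\mathcal F_B:\|f-f_0\|_\infty\le\delta\}$. Let $\mathcal V_\delta$ be the set of laws $\mu$ with an exponential moment of order $\rho$ such that
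$$|M_\mu(s)/M_{\mu_0}(s)-1|\le\delta\qquad\text{for }|\sigma|\le\rho.$$
These laws satisfy Assumption 2 with $2d$ in place of $d$. The local minimax risk is

$$\mathcal R_n(\delta)=\inf_{T_n}\ \sup_{f\in\mathcal U_\delta,\ \mu\in\mathcal V_\delta}E|T_n-f(x_0)|^2. \tag{4.1}$$

The infimum is over all estimators, which may use $f_0$ and $\mu_0$.

The lower bounds rest on the following device. A change in $f$ is compensated by a change in $\mu$, so that what remains visible in $f_Y$ lies far out in the tail or at a high frequency.

Write $\|\kappa\|_\rho=\int e^{\rho|x|}|\kappa|(dx)$. This norm is submultiplicative under convolution. Fix $\sigma_1\in(\rho/2,\rho)$ and put
$$I(\varphi)=\int|\varphi*\mu_0(y)|^2\cosh(2\sigma_1y)\,dy=\frac1{4\pi}\sum_{\sigma=\pm\sigma_1}\int|M_\varphi(s)M_{\mu_0}(s)|^2dt.$$
The next lemma absorbs a signed factor into a compound Poisson law, as is done in the theory of quasi-infinitely divisible distributions (Lindner *et al.* (2018)).

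LEMMA 6. *There is an $\eta_0>0$, depending on $\delta$, with the following property. Let $f_1,f_2\in\mathcal U_\delta$, and let $\kappa$ be a real signed measure of total mass zero with $\|\kappa\|_\rho\le\eta_0$. Put $\varphi=f_2-f_1-f_1*\kappa$. If $I(\varphi)\le C_1/n$, then*
$$\mathcal R_n(\delta)\ge C^{-1}|f_2(x_0)-f_1(x_0)|^2,$$
*where $C$ does not depend on $n$, $f_1$, $f_2$ or $\kappa$.*

PROOF. Let $\tau_0$ be the positive multiple of $e^{-2\sigma_1|x|}dx$ with $\|\tau_0\|_\rho=\eta_0$, where $\eta_0\le1/4$. Put
$$\tau=|\kappa|+\tau_0,\qquad\lambda=\{1-\tau(\mathbb R)\}\sum_{m\ge0}\tau^{*m}.$$
The measures $\lambda$ and $\lambda*(\delta_0+\kappa)$ have total mass one. Their transforms are
$$\frac{1-M_\tau(0)}{1-M_\tau(s)}\qquad\text{and}\qquad\frac{1-M_\tau(0)}{1-M_\tau(s)}\{1+M_\kappa(s)\}.$$
Expanding the logarithms shows that both are compound Poisson laws, with the nonnegative jump measures $\sum_{m\ge1}\tau^{*m}/m$ and $\sum_{m\ge1}\{\tau^{*m}-(-\kappa)^{*m}\}/m$. In the strip, both transforms are $1+O(\eta_0)$. For small $\eta_0$, the laws
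$$\mu_2=\mu_0*\lambda,\qquad\mu_1=\mu_0*\lambda*(\delta_0+\kappa)$$
therefore belong to $\mathcal V_\delta$.

The two densities of the observations satisfy
$$f_2*\mu_2-f_1*\mu_1=\varphi*\mu_2,\qquad f_2*\mu_2(y)\ge\tfrac12\,\tau_0*f_2*\mu_0(y)\ge C^{-1}e^{-2\sigma_1|y|}.$$
Since $|M_{\mu_2}|\le2|M_{\mu_0}|$, Plancherel's theorem bounds their chi-squared divergence by $CI(\varphi)\le C/n$. The divergence between the $n$-fold products is thus bounded. Hence the sum of the two error probabilities of any test between them is bounded away from zero (Tsybakov (2009), Theorem 2.2), and the assertion follows. ∎

Call $f\in\mathcal F_B$ an *interior* density if $\|f-f_0\|_\infty<\delta$, $\min_{[0,1]}f>0$ and $\max_{j\le k}\|f^{(j)}\|_\infty<B$. Below, $D$ is the distributional derivative on $\mathbb R$, and $\eta$ is a sufficiently small positive constant.

LEMMA 7. *Let $\mu_0$ be ordinary smooth, and let $f$ be an interior density with $a=a(f)<\rho$. Then $\mathcal R_n(\delta)\ge n^{-2\gamma'-o(1)}$, where $\gamma'$ is either of the first two terms in* (1.2).

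PROOF. By reflection we may assume that $f(0)\ge f(1)$. The measure $\nu$ in (2.1) then consists of an atom of mass $e^{-a}$ and an integrable function, and $Df=f(0)(\delta_0-\nu)$. Fix $a'<a$. We can write $\nu=\nu_1+\nu_2$, where $\nu_2$ has a density in $C_c^\infty(0,1)$ and $\nu_1$ is a measure on $[0,1]$ of total variation at most $e^{-a'}$. Thus

$$\|\nu_1\|_\rho\le e^{\rho-a'},\qquad|M_{\nu_1}(\pm\sigma_1+it)|\le e^{\sigma_1-a'}. \tag{4.2}$$

Fix a large integer $N\ge\beta+1$. Choose $W\in C_c^\infty(-1,1)$ with $W(0)=1$ whose moments of order less than $N$ vanish on each half-line. Put
$$b(x)=\eta h^kW\{(x-x_0)/h\}1_{[0,1]}(x).$$
For small $h$, whether or not $x_0$ is an endpoint, we have $\int b=0$, $f+b\in\mathcal U_\delta$ and $\|Db\|_\rho\le C\eta h^k$. The vanishing moments and the bound on $Db$ give

$$|M_b(s)|\le Ch^{k+1}\min\{(h|s|)^N,(h|s|)^{-1}\},\qquad\sigma=\pm\sigma_1. \tag{4.3}$$

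It follows that $I(b)\le Ch^{2k+2\beta+1}$.

For an integer $0\le L\le k\log(1/h)/(\rho-a')$, take $f_1=f$, $f_2=f+b$ and
$$\kappa=\frac1{f(0)}\,Db*\sum_{0\le j<L}\nu_1^{*j}.$$
This measure has total mass zero. By (4.2), $\sum_{j<L}\|\nu_1\|_\rho^j\le Ch^{-k}$, so $\|\kappa\|_\rho\le C\eta\le\eta_0$. Since $f*Db=Df*b$, the sum telescopes:
$$\varphi=b-f*\kappa=b*\nu_1^{*L}+b*\nu_2*\sum_{0\le j<L}\nu_1^{*j}.$$
On the lines $\sigma=\pm\sigma_1$ we have $|M_{\nu_2}(s)|\le C|s|^{-N-1}$. By (4.3), the transform of the last term is therefore at most $Ch^N/|s|$. Hence

$$I(\varphi)\le Ch^{2k+2\beta+1}e^{2(\sigma_1-a')L}+Ch^{2N}. \tag{4.4}$$

Take $L$ equal to zero, or to its largest permitted value. If $N$ is large enough, (4.4) becomes $I(\varphi)\le Ch^q$ with, respectively,
$$q=2k+2\beta+1\qquad\text{or}\qquad q=\frac{2k(\rho-\sigma_1)}{\rho-a'}+2\beta+1.$$
With $h=n^{-1/q}$, Lemma 6 gives $\mathcal R_n(\delta)\ge C^{-1}n^{-2k/q}$. Now let $\sigma_1\downarrow\rho/2$ and $a'\uparrow a$. ∎

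LEMMA 8. *Let $f$ be an interior density.*

(i) *If $0<A'<\min\{A(f),\rho\}$, then $\mathcal R_n(\delta)\ge n^{-2(1-A'/\rho)-o(1)}$.*

(ii) *If $A(f)>\rho$, then $\inf_n\mathcal R_n(\delta)>0$.*

(iii) *If $A(f)<\rho$ and $\mu_0$ is supersmooth, then $\mathcal R_n(\delta)\ge C^{-1}(\log n)^{-2k/\beta}$ for large $n$.*

PROOF. In each case we move a zero $z$ of $M_f$. For $x\ge0$ define
$$w_z(x)=f(x)+z\int_0^xe^{z(x-u)}f(u)\,du,$$
and put $w_z(x)=0$ for $x<0$. Since $M_f(z)=0$, this function vanishes for $x>1$. Its transform is $sM_f(s)/(s-z)$, and $z\ne0$, so $\int w_z=0$.

Let $S$ be a probability measure or the zero measure. Put
$$S_z(dx)=e^{zx}S(dx),\qquad\psi_z(x)=e^{zx}\{1_{\{x\ge0\}}-S((-\infty,x])\},$$
and suppose that both have finite norm $\|\cdot\|_\rho$. Then $\kappa_z=D\psi_z=z\psi_z+\delta_0-S_z$ has total mass zero and transform $s\{1-M_{S_z}(s)\}/(s-z)$. Comparing transforms gives

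$$w_z-f*\kappa_z=w_z*S_z. \tag{4.5}$$

We apply Lemma 6 with $f_1=f$, $f_2=f+\mathrm{Re}(\zeta w_z)$ and $\kappa=\mathrm{Re}(\zeta\kappa_z)$. The argument of the complex number $\zeta$ is chosen so that $\zeta w_z(x_0)\ge0$. By (4.5),

$$f_2(x_0)-f_1(x_0)=|\zeta w_z(x_0)|,\qquad I(\varphi)\le|\zeta|^2I(w_z*S_z). \tag{4.6}$$

In (i) and (ii) the zero $z$ is fixed, and we may assume that $w_z(x_0)\ne0$. Indeed, evaluation at a point is not a linear combination of integrals against bounded functions. So there is a real smooth function $u$ on $[0,1]$ with $u(x_0)=1$ and
$$\int_0^1u(x)\,dx=\int_0^{x_0}e^{-zx}u(x)\,dx=\int_{x_0}^1e^{-zx}u(x)\,dx=0.$$
Adding a small multiple of $u$ to $f$ keeps $f$ interior and keeps $z$ a zero, but changes $w_z(x_0)$.

(i) By reflection we may choose $z$ with $\mathrm{Re}\,z<-A'$. Take $S=\delta_L$ and $|\zeta|=\eta e^{-(\rho-A')L}$. Then $\psi_z(x)=e^{zx}1_{[0,L)}(x)$, so $\|\kappa\|_\rho\le C\eta$. Also $|M_{S_z}(\pm\sigma_1+it)|\le e^{(\sigma_1-A')L}$, so $I(\varphi)\le Ce^{-2(\rho-\sigma_1)L}$. With $L=\log n/\{2(\rho-\sigma_1)\}$, Lemma 6 gives
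$$\mathcal R_n(\delta)\ge C^{-1}n^{-(\rho-A')/(\rho-\sigma_1)}.$$
Let $\sigma_1\downarrow\rho/2$.

(ii) By reflection we may choose $z$ with $\mathrm{Re}\,z<-\rho$. Take $S=0$ and $|\zeta|=\eta$. Then $\|\psi_z\|_\rho<\infty$ and $\varphi=0$, so Lemma 6 applies for every $n$. In this case the two models give exactly the same distribution of $Y$.

(iii) Let $z$ be one of the zeros $z_j$ of Lemma 1, with $T=\mathrm{Im}\,z$ large. Two integrations by parts give $w_z(x)=f(0)e^{zx}+O(1/T)$ on $[0,1]$. Thus $|w_z|$ is bounded above and below there. The equation $w_z'=zw_z+f'$ gives $\|w_z^{(j)}\|_\infty\le CT^j$ for $j\le k$. We may therefore take $|\zeta|=\eta T^{-k}$.

Let $S(dx)=e^{-x\,\mathrm{Re}\,z}\mu_0(dx)/M_{\mu_0}(\mathrm{Re}\,z)$. Then $\|S_z\|_\rho\le C$. By Fubini's theorem and $|\mathrm{Re}\,z|\le A(f)<\rho$,
$$\|\psi_z\|_\rho\le C\int\!\!\int_0^{|y|}e^{\rho x+A(f)(|y|-x)}dx\,\mu_0(dy)\le C.$$
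Hence $\|\kappa\|_\rho\le C\eta T^{1-k}\le\eta_0$.

Finally, $M_{S_z}(s)=M_{\mu_0}(s-iT)/M_{\mu_0}(\mathrm{Re}\,z)$, and at least one of $|t|$ and $|t-T|$ is at least $T/2$. Therefore $|M_{S_z}M_{\mu_0}|\le C\exp\{-(T/2)^\beta/d\}$ in the strip. As $w_z$ is bounded and supported in $[0,1]$, we get $I(\varphi)\le C\exp\{-2(T/2)^\beta/d\}$. By Lemma 1(i) we can choose $T$ of exact order $(\log n)^{1/\beta}$ so that this is $O(1/n)$. Lemma 6 and (4.6) finish the proof. ∎

We can now state the main results.

THEOREM 2. *Let $f_0\in\mathcal F_B$, $\mu_0\in\mathcal O(\rho,\beta,d)$ and $x_0\in[0,1]$. Let $\gamma=\gamma(a(f_0),A(f_0))$ be given by* (1.2). *For every $\eta>0$ there is a $\delta_0>0$ such that, for each $0<\delta\le\delta_0$ and all large $n$,*
$$n^{-2\gamma-\eta}\le\mathcal R_n(\delta)\le n^{-2\gamma+\eta}.$$
*If $A(f_0)>\rho$, and in particular if $f_0(0)f_0(1)=0$, then $\inf_n\mathcal R_n(\delta)>0$ for every $\delta$.*

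THEOREM 3. *Let $f_0\in\mathcal F_B$, $\mu_0\in\mathcal S(\rho,\beta,d)$ and $x_0\in[0,1]$. If $A(f_0)<\rho$, then $\mathcal R_n(\delta)$ is of exact order $(\log n)^{-2k/\beta}$ for every sufficiently small $\delta$. If $A(f_0)>\rho$, then $\inf_n\mathcal R_n(\delta)>0$ for every $\delta$.*

PROOF OF THEOREMS 2 AND 3. Suppose that $A(f_0)<\rho$. Choose $r<R<\rho$ slightly larger than $a(f_0)$ and $A(f_0)$ respectively, and take $t_0$ large. Then $\Gamma$ fits all of $\mathcal U_\delta$ for small $\delta$. Apply Theorem 1, with $g$ just below $\gamma(r,R)$ in the ordinary smooth case, and truncate the estimator to $[0,B]$. This gives both upper bounds. If $A(f_0)\ge\rho$, the upper bound in Theorem 2 follows from $\mathcal R_n(\delta)\le B^2$.

For the lower bounds, suppose first that $f_0(0)f_0(1)>0$. The densities $f=(1-u)f_0+u$ on $[0,1]$ are interior for small $u>0$. By Lemma 1, $a(f)\to a(f_0)$ and $A(f)\to A(f_0)$ as $u\to0$. The function $\gamma$ is continuous on $\{a\le A\}$, so Lemmas 7 and 8 give all the assertions. (If $A(f)=0$, the third term in (1.2) is not the minimum and is not needed.)

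If $f_0(1)=0$, use $f=(1-u-u^2)f_0+2u(1-x)+u^2$ instead. For small $u$ it is interior, and $A(f)\ge a(f)\ge\log(2/u)>\rho$. So Lemma 8(ii) applies. The case $f_0(0)=0$ follows by reflection. ∎

*Remark* 2. By Theorem 2, the known-error exponent is retained if and only if
$$e^{-\rho/2}\le\frac{f_0(0)}{f_0(1)}\le e^{\rho/2}\qquad\text{and}\qquad A(f_0)\le\rho\,\frac{k+2\beta+1}{2k+2\beta+1}.$$

*Remark* 3. The laws in Lemma 6 are convolutions of $\mu_0$ with compound Poisson laws. If $\mu_0$ is infinitely divisible, both theorems therefore remain true when the error is known to be infinitely divisible.

*Remark* 4. The rate in Theorem 3 has the same form as Fan's, but the lower bound does not follow from his. For a known normal error, compact support permits faster rates than on the whole line; see Meister (2007) for integrated squared error.

## 5. A data-driven choice of contour and bandwidth

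The tuning used for Theorem 2 depends on $\rho$, $\beta$ and the zeros of $M_f$. We now remove this dependence. The construction combines a goodness-of-fit step with the intersection-of-intervals form of Lepski's (1990) method. It establishes attainability and is not meant as a practical algorithm.

THEOREM 4. *There is an estimator $\tilde f_n$, depending only on $k$ and the data, with the following property. For all $B,\rho,\beta,d$, every compact set $\mathcal C\subset\{f\in\mathcal F_B:A(f)<\rho\}$ and every $\eta>0$,*
$$\sup_{f\in\mathcal C}\ \sup_{\mu\in\mathcal O(\rho,\beta,d)}n^{2\gamma(a(f),A(f))-\eta}\,E\|\tilde f_n-f\|_\infty^2\to0.$$

PROOF. *A countable list of models.* Fix a tuning vector $\theta$ with rational entries, the first being $\rho_\theta$, and an integer $m\ge3$. Consider the triples $(f,\beta,\mu)$ with $f\in\mathcal F_m$, $0\le\beta\le m$ and $\mu\in\mathcal O(\rho_\theta,\beta,m)$.

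With weak convergence for $\mu$, these triples form a compact set. Indeed, the exponential moments are bounded, which gives tightness and convergence of transforms in the open strip. A limit law has a finite exponential moment by Fatou's lemma, so its bounds extend to the closed strip by continuity. The law of $Y$ has a continuous distribution function, so it depends continuously on the triple in the Kolmogorov distance.

The pairs $(f,\beta)$ for which $\theta$ is admissible form an open subset of $\mathcal F_m\times[0,m]$. Exhaust it by a sequence of compact sets such that each of its compact subsets lies in one of them. Each set in the sequence defines a compact set of triples. Letting $\theta$ and $m$ vary, we obtain a countable list $(\theta_i,\mathcal M_i)$, with $\theta_i$ admissible on the compact set of triples $\mathcal M_i$. Write $\rho_i$ and $g_i$ for the first and last entries of $\theta_i$.

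*Comparing two models.* Let $\mathcal M_{ij}(u)$ consist of the triples in $\mathcal M_i$ whose law of $Y$ is within Kolmogorov distance $u$ of a law from $\mathcal M_j$. Two triples from $\mathcal M_i$ and $\mathcal M_j$ with the same law of $Y$ coincide, by Lemma 2 with the smaller of $\rho_i$ and $\rho_j$. So $\theta_j$ is admissible on $\mathcal M_{ij}(0)$. By compactness and openness, it is admissible on $\mathcal M_{ij}(u_{ij})$ for some $u_{ij}>0$.

If $\rho_j\le\rho_i$, the errors in $\mathcal M_i$ satisfy Assumption 2 in the narrower strip as well. Theorem 1(i) then applies to $\hat f_{\theta_j}$ on $\mathcal M_{ij}(u_{ij})$, for $n\ge n_{ij}$ say. Put $n_{ij}=1$ if $\rho_j>\rho_i$. Choose integers $0\le J_n\le n$ tending to infinity so slowly that $n\ge n_{ij}$ and $2n^{-1/4}\le u_{ij}$ for all $i,j\le J_n$. These choices depend only on $k$.

*The estimator.* Retain $j\le J_n$ if the empirical distribution function is within $n^{-1/4}$ of a law from $\mathcal M_j$. For each $x$, intersect the intervals
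$$\big[\hat f_{\theta_j}(x)-n^{-g_j}\log^2n,\ \hat f_{\theta_j}(x)+n^{-g_j}\log^2n\big]$$
one at a time, over the retained $j$ in order of increasing $\rho_j$. Let $\tilde f_n(x)$ be the midpoint of the last nonempty intersection, truncated to $[0,n]$. If no $j$ is retained, put $\tilde f_n=0$.

*Its risk.* Suppose that the true triple lies in $\mathcal M_i$, with $i\le J_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Theorem 1(i), the following statements hold together with probability at least $1-2e^{-2\sqrt n}-n^{-4}$:

- the index $i$ is retained;
- the true triple lies in $\mathcal M_{ij}(u_{ij})$ for each retained $j$;
- for each retained $j$ with $\rho_j\le\rho_i$, the $j$-th interval contains $f(x)$ for every $x$.

The last nonempty intersection then lies in the $i$-th interval. Hence $E\|\tilde f_n-f\|_\infty^2\le Cn^{-2g_i}\log^4n$ for large $n$, uniformly on $\mathcal M_i$.

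Now take $B,\rho,\beta,d$ and $\mathcal C$ as in the theorem. By Lemma 1 and the continuity of (1.2), each point of $\mathcal C$ has a closed neighbourhood on which some rational $\theta$ is admissible, with $\rho_\theta\le\rho$ and $g>\gamma(a(f),A(f))-\eta/4$. The triples formed from this neighbourhood, $\beta$ and $\mathcal O(\rho,\beta,d)$ lie in one $\mathcal M_i$ with $\theta_i=\theta$. Finitely many such neighbourhoods cover $\mathcal C$, and the theorem follows. ∎

## 6. Examples

In these examples the errors are ordinary smooth.

*Example* 1. Let $f(x)$ be proportional to $e^{-ax}$ on $[0,1]$, with $a\ge0$. The zeros of $M_f$ are $-a+2\pi ij$, $j\ne0$, so $A(f)=a(f)=a$. The third term in (1.2) is then never the minimum. For $k=2$ and errors near a double exponential law ($\beta=2$),
$$\gamma=\begin{cases}2/9,&a\le\rho/2,\\[2pt]2(\rho-a)/(7\rho-5a),&\rho/2<a<\rho,\\[2pt]0,&a\ge\rho.\end{cases}$$

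This example also yields a global result that makes no reference to zeros. Consider the compact class of positive densities in $\mathcal F_B$ with $|f'|\le\Lambda f$, where $0<\Lambda<\rho$. For such $f$ the function $e^{-\Lambda x}f(x)$ is nonincreasing, so its measure $\nu$ in (2.1) is a probability measure on $(0,1]$. Hence $M_f(s)\ne0$ for $\sigma>\Lambda$, and reflection gives $A(f)\le\Lambda$. This argument goes back to Pólya (1918).

Suppose that $B$ is large enough for the class to contain the above exponential densities with $a\le\Lambda$, and that $\mathcal O(\rho,\beta,d/2)$ is nonempty. Uniform convergence in $\mathcal F_B$ implies uniform convergence of first derivatives, so the class contains a neighbourhood of each exponential density with $a<\Lambda$. By Theorems 2 and 4, the minimax exponent over this class and $\mathcal O(\rho,\beta,d)$ is
$$\frac{k}{k\max\{2,\ \rho/(\rho-\Lambda)\}+2\beta+1}.$$

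*Example* 2. Let $f(x)=1+b\sin2\pi x$ on $[0,1]$, with $0<b\le1$. Then
$$M_f(s)=\frac{(1-e^{-s})(s^2+2\pi bs+4\pi^2)}{s(s^2+4\pi^2)},$$
so $a(f)=0$ and $A(f)=\pi b$. For $\pi b<\rho$, the exponent is $\min\{k/(2k+2\beta+1),\,1-\pi b/\rho\}$. Together with Example 1, this shows that each of the three terms in (1.2) can be the unique minimum.

*Example* 3. In the line transect model of Zhang and Karunamuni (2000), suppose that the objects are confined to distances in $[0,w]$ and that detection on the line is certain. Then $f(w)/f(0)$ is the probability of detecting an object at the edge of the strip. Rescaling distances to $[0,1]$ replaces $\rho$ by $\rho w$.

Theorem 2 applies with $x_0=0$, the point that determines the abundance. If the detection probability at the edge is below $e^{-\rho w/2}$, no estimator attains the known-error exponent locally uniformly. If it is below $e^{-\rho w}$, no estimator is locally uniformly consistent.
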